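# Intervention Design for Discrete Causal Representation Learning: A Sharp Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

How many experiments does it take to recover $K$ latent causal variables from temporal, intervened sequences? Earlier work arrives at $\lfloor\log_2K\rfloor+2$ by giving each variable its own intervention pattern. We show that for discrete variables the worst-case answer is almost linear in $K$, and we find its leading constant. We consider variables with a fixed number $q$ of values, strictly positive mechanisms, interventions whose likelihood ratios distinguish these values, and an arbitrary bijective observation function. In this setting there is a sharp threshold at $2K/\log_qK$ experiments. A constant factor below it, every design admits two indistinguishable models that disagree on almost all latent states. A constant factor above it, the best design with $N\le K$ experiments misidentifies a worst-case fraction $(1-1/q)^{(1+o(1))N}$ of the states. For large $K$, zero error takes exactly $K+1$ experiments. The upper bound rests on a coin-weighing theorem in which the coins have arbitrary real weights, chosen after the weighings are fixed.

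## 1 INTRODUCTION

Causal representation learning tries to recover the variables of a causal system from observations in which they are entangled. Interventions help because they change some mechanisms and preserve the rest. Since every experiment has a cost, one would like to know how few are enough. Lippe et al. (2022b) studied this question for CITRIS (Lippe et al., 2022a), a framework for temporal data with continuous or discrete causal variables. They proved that $\lfloor\log_2K\rfloor+2$ experiments are necessary and sufficient to meet the condition that CITRIS places on intervention targets. They concluded that recovering the variables costs only one experiment more than recovering a graph on observed variables.

In this paper, we count the experiments needed for identifiability itself. We study variables with $q$ values and positive mechanisms, and require that the likelihood ratios of each intervention distinguish the values of its target. For binary variables, this requirement only says that the intervention has an effect. In the worst case over this class, the logarithmic bound fails. With $O(\log K)$ experiments, a model can fit the data exactly while the information that each true variable shares with its best-matching learned variable sums to only $O(\log^2K)$ bits. This happens even with perfect interventions, known targets, known mechanisms and unlimited data.

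We then determine how many experiments are needed. The threshold is

$$N^*=\frac{2K}{\log_qK}.$$

For fixed $q$ and $\eta>0$, and for $K\to\infty$, the best design with $N$ experiments behaves as follows.

| Number of experiments | Worst-case fraction of misidentified states |
|---|---|
| $N\le(1-\eta)N^*$ | $1-o(1)$ |
| $(1+\eta)N^*\le N\le K$ | $(1-1/q)^{(1+o(1))N}$ |
| $N\ge K+1$ | $0$ |

The reason is that an experiment acts like a spring scale. Its log-likelihood ratio against passive observation is a sum with one term per target, and the state must be read off from these sums. The terms are unknown real numbers, and in the worst case they depend on the design. Our main technical result is that one random design works for all of them at once.

Furthermore, we show that $\alpha N^*$ experiments guarantee a fraction $\min\{\alpha,1\}$ of the information in the variables. We also find the threshold when each experiment has at most $k$ targets, for $\ln^2K\le k\le K$.

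## 2 RELATED WORK

### 2.1 INTERVENTION DESIGN

For observed variables, about $\log_2K$ experiments determine a causal graph under the standard assumptions. If an experiment has at most $k$ targets, with $2\le k<K/2$, then $O((K/k)\log k)$ experiments suffice (Eberhardt et al., 2005). Such designs are closely related to separating systems (Hyttinen et al., 2013).

The closest work to ours is Lippe et al. (2022b), whose designs give the variables non-constant binary codes that are pairwise neither equal nor complementary. Their count of the experiments needed for such codes is correct. We show that having such codes does not by itself guarantee identifiability of discrete variables.

### 2.2 CAUSAL REPRESENTATION LEARNING

Later logarithmic bounds use additional structure. BISCUIT (Lippe et al., 2023) assumes differentiable densities with sufficient variability. Bing et al. (2024) and Lee et al. (2026) assume linear mixing. Cao et al. (2026) obtain the optimal number $\lceil\log_2(K+1)\rceil$ of interventional environments for smooth nonlinear models, using pairs of samples that share their noise.

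In the other direction, Squires et al. (2023) prove a linear lower bound for linear models when each experiment has a single target. Our bounds allow arbitrary target sets. For discrete latent variables, Zhang et al. (2026) obtain generic identifiability from a structured measurement model, whereas our observation function is an unrestricted bijection.

### 2.3 COIN WEIGHING

Suppose each of $K$ coins has one of two known weights. Then $(2+o(1))K/\log_2K$ non-adaptive weighings on a spring scale are necessary (Erdős and Rényi, 1963) and sufficient (Lindström, 1964; Cantor and Mills, 1966) to classify all coins. Scarlett and Cevher (2017) prove a sharp threshold for typical configurations in the related pooled data problem. Our lower bound adapts the counting idea of Erdős and Rényi.

For unknown real weights, Bshouty and Mazzawi (2009) recover sparse vectors using binary parity-check matrices over prime fields. We borrow the passage to a prime field, which is also common in random matrix theory (Ferber et al., 2021). Our vectors are dense, and with fewer than $K$ weighings some configurations are ambiguous for some weights. To our knowledge, a guarantee for almost all configurations under all weights simultaneously, as in Proposition 3.5, is new.

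## 3 INTERVENTION DESIGN FOR DISCRETE CAUSAL VARIABLES

We begin with the setting and translate identifiability into a property of the design matrix. We then derive two lower bounds, construct a design that matches them, and collect the results in Theorem 3.6. In all asymptotic statements $K\to\infty$, while $q\ge2$ and the parameters $\eta,\zeta,\gamma\in(0,1)$ are fixed. Entropy and mutual information are in nats.

### 3.1 DISCRETE TEMPORAL INTERVENED SEQUENCES

Let $Q=\{0,\dots,q-1\}$. The latent state $C^t$ lies in $Q^K$, and we observe $X^t=g(C^t)$ for a bijection $g:Q^K\to\mathcal X$. An *experiment* is a set $E\subseteq\{1,\dots,K\}$ of targets. Under $E$, the system moves from state $c$ to state $z$ with probability

$$P(z\mid c,E)=\prod_{i=1}^KP_i\big(z_i\mid c,\mathbb 1[i\in E]\big).$$

The dependence on the previous state is arbitrary, and interventions may be soft or perfect. Write $\Delta_i(a\mid c)=\ln P_i(a\mid c,1)-\ln P_i(a\mid c,0)$. A *model* consists of $g$ and mechanisms $P_i$ that satisfy two assumptions.

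- **(A1)** All probabilities $P_i(a\mid c,0)$ and $P_i(a\mid c,1)$ are positive.
- **(A2)** For every $i$ and all $a\ne a'$, there is a state $c$ with $\Delta_i(a\mid c)\ne\Delta_i(a'\mid c)$.

For $q=2$, assumption (A2) holds exactly when the two mechanisms of each variable differ. For any $q$, it rules out splitting off a non-trivial intervention-independent part of $C_i$, because $\Delta_i$ would not depend on that part. Each $C_i$ is therefore its own minimal causal variable in the sense of CITRIS.

A *design* is a list $E_1,\dots,E_N$ of experiments, with repetitions allowed. Two models $(g,P)$ and $(\hat g,\hat P)$ are *equivalent* under the design if they give the same observed transition probabilities in each of its experiments. With $h=\hat g^{-1}\circ g$, this means

$$P(z\mid c,E_l)=\hat P\big(h(z)\mid h(c),E_l\big)\qquad\text{for all }z,c,l.\tag{1}$$

A *relabeling* is a map $\pi:Q^K\to Q^K$ that permutes the coordinates and permutes the values within each coordinate. Let $Z$ be uniform on $Q^K$. We compare the two representations by

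$$d(h)=\min_\pi\Pr\big[\pi(h(Z))\ne Z\big],\qquad \operatorname{info}(h)=\sum_{i=1}^K\max_j\operatorname{MI}\big(Z_i;h_j(Z)\big),$$

where $\pi$ ranges over relabelings and MI is mutual information. Perfect disentanglement gives $d(h)=0$ and $\operatorname{info}(h)=K\ln q$.

The *error* of a design is the largest $d(h)$ over all pairs of equivalent models. We write $\operatorname{err}(K,N)$ for the smallest error of a design with $N$ experiments. It is non-increasing in $N$.

### 3.2 CONDITIONS FOR IDENTIFYING LATENT STATES

Let $m=N-1$. The *design matrix* $B\in\{0,1\}^{m\times K}$ has $B_{li}=1$ if exactly one of $E_1$ and $E_{l+1}$ contains $i$. When $E_1=\emptyset$, its column $b_i$ is the binary code of $C_i$ in the remaining experiments.

*Weights* over a field are functions $w_1,\dots,w_K$ from $Q$ to that field. We put $w(z)=(w_1(z_1),\dots,w_K(z_K))$ and define the set of *ambiguous* states by

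$$A(B,w)=\{z:\text{ there is }y\in Q^K\text{ with }w(y)\ne w(z)\text{ and }Bw(y)=Bw(z)\}.$$

The next lemma shows that distinct codes determine the weights up to relabeling, so that only ambiguous states can be misidentified. Its proof uses the classical Darmois–Skitovich method (see Kagan et al., 1973).

**Lemma 3.1.** *Suppose that $E_1=\emptyset$ and that the nonzero columns of $B$ are distinct. For any two equivalent models, there are injective real weights $w_i$ and a relabeling $\pi$ such that*

$$Bw\big(\pi(h(z))\big)=Bw(z)\qquad\text{for all }z.\tag{2}$$

*In particular, $\pi(h(z))=z$ for every $z\notin A(B,w)$.*

*Proof.* Divide (1) for $E_{l+1}$ by (1) for $E_1$ and take logarithms:

$$\sum_iB_{li}\,\Delta_i(z_i\mid c)=\sum_iB_{li}\,\hat\Delta_i\big(h_i(z)\mid h(c)\big).$$

By (A2), the functions $w_i=\sum_c\lambda_c\Delta_i(\cdot\mid c)$ are all injective if the real vector $\lambda$ avoids finitely many hyperplanes. Fix such a $\lambda$ and put $\hat w_i=\sum_c\lambda_c\hat\Delta_i(\cdot\mid h(c))$. Then $Bw(z)=B\hat w(h(z))$ for all $z$. Both $Z$ and $h(Z)$ are uniform. After subtracting expectations, we may therefore assume that all $w_i$ and $\hat w_i$ have mean zero on $Q$.

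Let $\psi_i(s)=\ln\mathbb Ee^{sw_i(Z_i)}-\ln\mathbb Ee^{s\hat w_i(Z_i)}$. Since $Z$ and $h(Z)$ each have independent coordinates,

$$\sum_i\psi_i(\langle u,b_i\rangle)=0\qquad\text{for all }u\in\mathbb R^m.$$

Fix $r\ge m$ and a nonempty set $T$ of rows. A derivative of order $r$ at $u=0$ that involves exactly the coordinates in $T$ gives

$$\sum_{i:\,T\subseteq\operatorname{supp}b_i}\psi_i^{(r)}(0)=0.$$

Suppose that $\psi_i^{(r)}(0)\ne0$ for some $i$ with $b_i\ne0$. Choose such an $i$ whose support is maximal under inclusion, and take $T=\operatorname{supp}b_i$. The sum then has exactly one nonzero term, which is impossible.

Hence, for $b_i\ne0$, the real-analytic function $\psi_i$ is a polynomial. It grows at most linearly and has $\psi_i(0)=\psi_i'(0)=0$, so it vanishes. Thus $w_i$ and $\hat w_i$ take the same values with the same multiplicities, and $\hat w_i=w_i\circ\pi_i$ for a permutation $\pi_i$ of $Q$. Taking $\pi_i$ to be the identity when $b_i=0$ gives (2). ∎

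**Unknown targets.** If all $K$ columns are nonzero and distinct, the lemma also holds when the second model explains the data with its own design matrix $\hat B$. Change the sign of $\hat\Delta_j$ for the targets of its first experiment, and group the terms of the proof by their code $b$. For each $b\ne0$, the same argument shows that the centered weights with code $b$ have the same total log-moment generating function in both models. Each of the $K$ columns of $B$ must then occur in $\hat B$, and hence occurs exactly once. This gives (2) with a relabeling that also permutes coordinates.

### 3.3 DERIVING THE LOWER BOUNDS

In a first step, we consider a system whose dynamics depend only on counts. For a given design, put

$$S_0(z)=\sum_{i=1}^Kz_i,\qquad S_l(z)=\sum_{i\in E_l}z_i,\qquad S=(S_0,\dots,S_N).$$

For any positive function $\varphi$, define

$$P_i(a\mid c,0)\propto\exp\big(a\,\varphi(S_0(c))\big),\qquad P_i(a\mid c,1)=1/q.\tag{3}$$

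Every variable responds to the previous total, and an intervention resets it uniformly at random. Assumptions (A1) and (A2) hold.

The probability $P(z\mid c,E_l)$ depends only on $S_0(c)$ and $S_0(z)-S_l(z)$. Thus, for every permutation $h$ of $Q^K$ with $S\circ h=S$, the models $(g,P)$ and $(g\circ h^{-1},P)$ are equivalent. We choose $h$ at random and use the following lemma, proved in Appendix A.1.

**Lemma 3.2.** *Let $S$ be any function on $Q^K$, and let $h$ be uniform among the permutations with $S\circ h=S$. Each of the following holds with probability $1-o(1)$, uniformly in $S$.*

1. *$\operatorname{info}(h)\le H(S(Z))+1$.*
2. *If $\Pr[S(Z)\notin T]\le\epsilon$ for a set $T$ with $|T|\le q^{(1-\eta)K}$, and $f$ is a fixed permutation of $Q^K$, then $d(f\circ h)\ge1-\epsilon-o(1)$.*

**Proposition 3.3.** *For every design with $N$ experiments of at most $k\ge3$ targets each, there are two equivalent models, both with the mechanisms (3), such that*

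$$\operatorname{info}(h)\le\tfrac N2\ln k+O(N+\ln K).$$

*If $k\to\infty$ and $N\le(1-\eta)\,2K/\log_qk$, they can be chosen to also satisfy $d(h)=1-o(1)$.*

*Proof.* Let $\sigma=q\sqrt k$. For $l\ge1$, the variance of $S_l=S_l(Z)$ is at most $\sigma^2$, so $\mathbb E|S_l-\mathbb ES_l|\le\sigma$. For $R\ge1$ and real $x$, we have

$$\sum_{s\in\mathbb Z}e^{-|s-x|/R}\le2(1+R)\le4R.\tag{4}$$

Gibbs' inequality and (4) with $R=\sigma$ give $H(S_l)\le1+\ln(4\sigma)$. Also, $S_0$ takes at most $qK$ values. Subadditivity of entropy and part 1 of Lemma 3.2 prove the first claim.

For the second claim, put $R=\sigma\ln k$. Let $T$ contain the possible values $s$ of $S$ with $\sum_{l\ge1}|s_l-\mathbb ES_l|\le NR$. Markov's inequality gives $\Pr[S(Z)\notin T]\le1/\ln k$. By (4), for large $K$,

$$|T|\le qK\,e^N(4R)^N=qK\,k^{(1/2+o(1))N}\le q^{(1-\eta/2)K}.$$

Part 2 of Lemma 3.2, with $\eta/2$ in place of $\eta$, completes the proof. ∎

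Three remarks clarify the scope of this bound.

**The errors can affect typical data.** If $\varphi\le1/K$, all transition probabilities are within a factor $e^q$ of uniform. The error is then $1-o(1)$ under the data distribution too.

**Adaptivity does not help.** Suppose a learner knows (3), chooses each experiment after seeing the exact transition probabilities of the earlier ones, and outputs a bijection $\hat g$. Fix its random choices and draw $g$ uniformly. If the learner uses a certain design on $g_0$, it behaves identically on every $g_0\circ h$ for which $h$ preserves the statistic $S$ of that design. These classes partition the bijections, and $h$ is uniform within each class. Lemma 3.2 with $f=\hat g^{-1}\circ g_0$ gives the same error $1-o(1)$, with probability $1-o(1)$.

**An approximate version needs no ties between variables.** Take any mechanisms that ignore the previous state and have probabilities at least $\gamma$, and fix $\beta>0$. The rounded statistic $\lfloor K^\beta\ln P(z\mid E_l)\rfloor$ takes $O(K^{\beta+1})$ values. If $N\le(1-\eta)K/((\beta+1)\log_qK)$, Lemma 3.2 applied to these statistics gives an $h$ with $d(h)=1-o(1)$. This $h$ changes each log transition probability by at most $K^{-\beta}$.

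In a second step, we tune the strengths of the interventions to the design. This produces errors even far above $N^*$.

**Proposition 3.4.** *There is an $N_0=N_0(q)$ such that $\operatorname{err}(K,N)\ge(1-1/q)^N$ whenever $N_0\le N\le K$.*

*Proof.* Any $N$ columns of $B$ are linearly dependent. Choose $\theta\ne0$ with $B\theta=0$ whose support $J$ has at most $N$ elements. Put $\theta_i'=\theta_i$ for $i\in J$ and $\theta_i'=1$ otherwise. Let the mechanism that $C_i$ uses in $E_1$ be uniform, and let its other mechanism be proportional to $e^{\theta_i'a}$. These mechanisms satisfy (A1) and (A2), and

$$P(z\mid c,E_{l+1})\propto\exp\Big(\sum_iB_{li}\theta_i'z_i\Big).$$

Whenever $z$ and $z+\mathbb 1_J$ both lie in $Q^K$, they have the same probability in every experiment.

With $\kappa=(1-1/q)^N$, there are at least $\kappa q^K$ such pairs. They are the edges of disjoint paths, so we can select $\lceil\kappa q^K/2\rceil$ disjoint pairs. Let $h$ swap each selected pair. Then $(g,P)$ and $(g\circ h^{-1},P)$ are equivalent, and $h$ moves a fraction $\epsilon\in[\kappa,\kappa+2q^{-K}]$ of the states.

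Every relabeling other than the identity moves at least a fraction $1/q$ of the states. Hence $d(h)\ge\min\{\epsilon,1/q-\epsilon\}$, which is at least $\kappa$ when $N_0$ is large. ∎

### 3.4 CONSTRUCTING A MATCHING DESIGN

Both lower bounds are matched by the following design.

> **Algorithm 1.** A design with $N$ experiments for $K$ variables.
>
> 1. Set $E_1=\emptyset$.
> 2. Draw $B\in\{0,1\}^{(N-1)\times K}$ with independent uniform entries.
> 3. Set $E_{l+1}=\{i:B_{li}=1\}$ for $l=1,\dots,N-1$.

By Lemma 3.1, we need $A(B,w)$ to be small for every $w$. A direct union bound is unavailable, since the weights form a continuum and may differ by arbitrarily many orders of magnitude. We first work modulo a prime, where there are $\exp(O(K\ln K))$ choices of weights. We spread this cost over many ambiguous states that share the same weights. We then return to real weights one digit at a time.

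Call a product distribution on $Q^K$ *$\gamma$-positive* if every coordinate takes every value with probability at least $\gamma$.

**Proposition 3.5.** *Let $(1+\eta)N^*\le m\le K$ and $\gamma\le1/q$, and let $B$ be uniform on $\{0,1\}^{m\times K}$. With probability $1-o(1)$, the columns of $B$ are nonzero and distinct, and*

$$\mu\big(A(B,w)\big)\le(1-\gamma)^{(1-\zeta)m}$$

*holds simultaneously for all real weights $w$ and all $\gamma$-positive product distributions $\mu$.*

The proof uses a standard anti-concentration bound in the style of Halász (1977), which we prove in Appendix A.2.

**Fact.** *Let $p$ be an odd prime, and suppose that $u_1,\dots,u_K\in\mathbb F_p^t$ contain $s\ge1$ disjoint bases. For uniform $x\in\{0,1\}^K$,*

$$\Pr\Big[\sum_ix_iu_i=0\Big]\le\rho_s^{\,t},\qquad\text{where }\rho_s=\frac1p+\frac1{\sqrt s}.\tag{5}$$

*Proof of Proposition 3.5.* Choose a prime $p\in[\sqrt K,2\sqrt K]$, so that $p>q$ for large $K$. Put

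$$t=\lceil\ln^2K\rceil,\qquad D=\lceil(1-\zeta/2)m\rceil,\qquad\delta=2p^t(1-\gamma)^D.$$

In Steps 1–3, all linear algebra is over $\mathbb F_p$.

**Step 1: kernel vectors have large support.** We show that, with probability $1-o(1)$, every nonzero vector in $\ker B$ has more than $D$ nonzero entries. Matrices with this property, up to the constant in $D$, appear in Bshouty and Mazzawi (2009).

A fixed vector with $s\ge1$ nonzero entries is orthogonal to a random row with probability at most $\min\{1/2,\rho_s\}$. For $s\le K/\ln^3K$, the expected number of such vectors in the kernel is therefore at most

$$(Kp)^s2^{-m}=e^{-\Omega(m)}.$$

For $K/\ln^3K<s\le D$, we have $\rho_s=K^{-1/2+o(1)}$ and $\binom Ks\le(eK/m)^m=K^{o(m)}$. The expected number is then at most

$$\binom Ksp^D\rho_s^m\le K^{-(\zeta/4-o(1))m}.$$

Summing over $s$ proves the claim. Since $D\ge2$, the claim also implies that the columns are nonzero and distinct.

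**Step 2: few tuples of states are jointly ambiguous.** We take a union bound over linearly independent kernel vectors, as in list decoding (Zyablov and Pinsker, 1981).

Call $v^1,\dots,v^t\in\mathbb F_p^K$ *spread* if every non-trivial linear combination of them has more than $D$ nonzero entries. The $t\times K$ matrix with these rows keeps rank $t$ when any $D$ columns are deleted. We can thus greedily extract $s=\lfloor D/t\rfloor=K^{1-o(1)}$ disjoint bases from its columns. By (5), a fixed spread tuple lies in $\ker B$ with probability at most $\rho_s^{tm}$, where $\rho_s=K^{-1/2+o(1)}$.

Call a tuple of states $\mathbf z=(z^1,\dots,z^t)$ *bad* if there are weights $w$ over $\mathbb F_p$ and states $y^1,\dots,y^t$ such that the vectors $w(z^j)-w(y^j)$ are spread and lie in $\ker B$. For each fixed $\mathbf z$, a union bound over $w$ and the $y^j$ gives

$$\Pr_B[\mathbf z\text{ is bad}]\le p^{qK}q^{Kt}\rho_s^{tm}.$$

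To treat all distributions at once, we use the maximum-likelihood envelope of Shtarkov (1987). Let $\nu(\mathbf z)=\sup_\mu\prod_j\mu(z^j)$, where $\mu$ ranges over all product distributions. Group the tuples by how often each value occurs in each coordinate. There are at most $(t+1)^{qK}$ groups. Within a group, one $\mu$ attains all the suprema, so $\nu$ sums to at most one over the group.

Consequently, $W=\sum_{\mathbf z\text{ bad}}\nu(\mathbf z)$ satisfies

$$(\mathbb EW)^{1/t}\le\big((t+1)p\big)^{qK/t}\,q^K\rho_s^m.$$

The first factor is $\exp(O(K/\ln K))=K^{o(m)}$. The second is $q^K=K^{N^*/2}\le K^{m/(2+2\eta)}$. The third is $K^{-m/2+o(m)}$. Hence $(\mathbb EW)^{1/t}\le K^{-\Omega(m)}$, whereas $\delta/2\ge(1-\gamma)^m$. By Markov's inequality, with probability $1-o(1)$,

$$W<(\delta/2)^t.\tag{6}$$

From now on, fix a matrix $B$ that satisfies Step 1 and (6).

**Step 3: all weights over $\mathbb F_p$ have few ambiguous states.** Suppose that $\mu(A)>\delta$, where $A=A(B,w)$ for some weights $w$ over $\mathbb F_p$ and $\mu$ is $\gamma$-positive. For each $z\in A$, fix a nonzero kernel vector $v(z)=w(z)-w(y)$.

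No single vector $v$ can be chosen often. If $v_i\ne0$, the image $w_i(Q)$ is not invariant under subtracting $v_i$, because it is a nonempty proper subset of $\mathbb F_p$. So some $a_i\in Q$ has $w_i(a_i)-v_i\notin w_i(Q)$, and $v(z)=v$ forces $z_i\ne a_i$. By Step 1, any chosen $v$ has more than $D$ such coordinates. Therefore

$$\mu\{z\in A:v(z)=v\}\le(1-\gamma)^D.$$

For every subspace $V$ of dimension less than $t$, it follows that

$$\mu\{z\in A:v(z)\notin V\}\ge\delta-p^t(1-\gamma)^D=\delta/2.$$

Now draw $z^1,\dots,z^t$ independently from $\mu$. With probability at least $(\delta/2)^t$, all lie in $A$ and the vectors $v(z^j)$ are linearly independent. By Step 1, these vectors are then spread, so the tuple is bad. This gives $W\ge(\delta/2)^t$, contradicting (6). Hence $\mu(A(B,w))\le\delta$ for all weights over $\mathbb F_p$ and all $\gamma$-positive $\mu$.

**Step 4: real weights.** Let $w$ be real. Its values span a finite-dimensional vector space over $\mathbb Q$. Choose a $\mathbb Q$-linear map from this space to $\mathbb Q$ that is nonzero on every nonzero difference $w_i(a)-w_i(a')$. Scale it so that all values of $w$ map to integers. Applying this map keeps every ambiguous state ambiguous, so we may assume that $w$ is integer-valued.

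For each integer $e\ge0$, define weights over $\mathbb F_p$ by

$$w_i^{(e)}(a)=\lfloor w_i(a)/p^e\rfloor\bmod p.$$

Let $z\in A(B,w)$, with $v=w(z)-w(y)\ne0$ and $Bv=0$. Let $p^e$ be the largest power of $p$ that divides all entries of $v$. Then

$$w^{(e)}(z)-w^{(e)}(y)\equiv v/p^e\pmod p,$$

which is a nonzero kernel vector over $\mathbb F_p$. Thus $z\in A(B,w^{(e)})$.

The exponent $e$ is the $p$-adic valuation of one of the nonzero differences $w_i(a)-w_i(a')$, so it takes at most $q^2K$ values. By Step 3, for large $K$,

$$\mu\big(A(B,w)\big)\le q^2K\delta=e^{O(\ln^3K)}(1-\gamma)^D\le(1-\gamma)^{(1-\zeta)m}.\qquad∎$$

### 3.5 THE MINIMAL NUMBER OF EXPERIMENTS

We can now combine the bounds.

**Theorem 3.6.** *Fix $q\ge2$ and $\eta\in(0,1)$, and let $N^*=2K/\log_qK$. For models with $K$ variables of $q$ values that satisfy (A1) and (A2), the following hold as $K\to\infty$.*

1. *If $N\le(1-\eta)N^*$, then $\operatorname{err}(K,N)=1-o(1)$.*
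2. *If $(1+\eta)N^*\le N\le K$, then $\operatorname{err}(K,N)=(1-1/q)^{(1+o(1))N}$.*
3. *For all large $K$, we have $\operatorname{err}(K,N)=0$ if and only if $N\ge K+1$.*

*Proof.* Part 1 is Proposition 3.3 with $k=K$.

In part 2, the lower bound is Proposition 3.4. For the upper bound, use Algorithm 1. Apply Proposition 3.5 with $m=N-1$, with $\gamma=1/q$, and with $\eta/2$ in place of $\eta$. By Lemma 3.1, the error is at most $(1-1/q)^{(1-\zeta)(N-1)}$ with probability $1-o(1)$, and $\zeta>0$ is arbitrary.

For part 3, the design $\emptyset,\{1\},\dots,\{K\}$ has the identity as its matrix. No state is ambiguous, so its error is zero. If $N\le K$, then $\operatorname{err}(K,N)\ge\operatorname{err}(K,K)>0$ by Proposition 3.4. ∎

The upper bound does not require the learner to know the targets, by the remark after Lemma 3.1. It also extends to the data distribution. If all true mechanisms have probabilities at least $\gamma$, every transition distribution $P(\cdot\mid c,E)$ is $\gamma$-positive. After one fixed relabeling, any equivalent model then decodes the next state with error probability at most $(1-\gamma)^{(1-\zeta)(N-1)}$. This holds for every previous state and every experiment, including experiments outside the design.

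## 4 EXAMPLES AND EXTENSIONS

**A six-variable example.** The ambiguity already occurs in small systems. Table 2 of Lippe et al. (2022b) lists the design

$$E_1=\emptyset,\qquad E_2=\{1,4,6\},\qquad E_3=\{2,3,4\},\qquad E_4=\{1,3,5\},$$

which meets all four of their conditions. Apply it to six binary variables with the mechanisms (3). The states $110000$ and $001001$ each contain two ones, and each has exactly one of them in $E_2$, in $E_3$ and in $E_4$. Exchanging the observations of these two states, and of no others, changes no observed transition probability. This exchange is not a relabeling.

**Smaller budgets.** Below the threshold, the full state cannot be guaranteed, but some of the variables can. The guaranteed information grows linearly with the budget.

**Corollary 4.1.** *In the setting of Theorem 3.6, suppose that $N/N^*\to\alpha\in[0,\infty)$. Then*

$$\max_{\text{designs}}\ \min_{\text{equivalent models}}\ \frac{\operatorname{info}(h)}{K\ln q}\ \longrightarrow\ \min\{\alpha,1\}.$$

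*Proof.* The ratio is at most one. Proposition 3.3 with $k=K$ also bounds it by $\alpha+o(1)$. This settles the case $\alpha=0$.

For the lower bound, fix $0<\alpha'<\min\{\alpha,1\}$ and put $K'=\lfloor\alpha'K\rfloor$. The threshold for $K'$ variables is $(\alpha'+o(1))N^*$. Proposition 3.5 therefore gives a suitable matrix $B'$ with $K'$ columns and at most $N-1$ rows. Use $E_1=\emptyset$ and $B=[B',0]$. By (2), the first $K'$ coordinates of $\pi(h(Z))$ and $Z$ agree with probability $1-o(1)$. Fano's inequality gives $\operatorname{info}(h)\ge(1-o(1))K'\ln q$. Finally, let $\alpha'$ increase to $\min\{\alpha,1\}$. ∎

**Smaller experiments.** Lippe et al. (2022b) suggest that designs with a limited number of simultaneous targets might carry over from causal discovery at the cost of one more experiment. In our setting the gap is much larger.

**Corollary 4.2.** *In the setting of Theorem 3.6, allow at most $k$ targets per experiment, where $\ln^2K\le k\le K$. The smallest error is $1-o(1)$ if $N\le(1-\eta)\,2K/\log_qk$, and it is $o(1)$ if $N\ge(1+\eta)\,2K/\log_qk$.*

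*Proof.* The first claim is Proposition 3.3. For the second, split the variables evenly into $\lceil K/k\rceil$ blocks. Each block has a size $k'\in[k/3,k]$. Give it a matrix from Proposition 3.5 with $\lceil(1+\eta/2)\,2k'/\log_qk'\rceil$ rows.

Let $B$ be the resulting block-diagonal matrix, and let $E_1=\emptyset$. This design has $(1+\eta/2+o(1))\,2K/\log_qk$ experiments, and its columns are nonzero and distinct. A state can be ambiguous only if one of its blocks is. By Lemma 3.1, the error is at most $K\exp(-\Omega(k/\ln k))=o(1)$. ∎

For example, take binary variables and $k=\sqrt K$. Causal discovery needs $O(\sqrt K\log K)$ experiments, while the threshold for recovering the variables is $4K/\log_2K$.

## 5 CONCLUSION

For $q$-valued causal variables under (A1) and (A2), identifying almost all latent states takes $(2+o(1))K/\log_qK$ experiments in the worst case. Above this threshold and up to $K$ experiments, a random design attains the optimal error exponent. Logarithmically many experiments can give every variable a distinct code, but they do not guarantee that the variables can be decoded from the observations.

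These results concern exact distributions and an unrestricted observation function. They do not exclude smaller designs for systems with more informative dynamics, and they do not cover continuous variables or deterministic interventions. Natural next steps are an explicit version of the design and efficient estimators for structured observation functions.

## References

Bing, S., Ninad, U., Wahl, J., and Runge, J. (2024). Identifying linearly-mixed causal representations from multi-node interventions. *CLeaR*.

Bshouty, N. H. and Mazzawi, H. (2009). On parity check (0,1)-matrix over $\mathbb Z_p$. ECCC TR09-067.

Cantor, D. G. and Mills, W. H. (1966). Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18.

Cao, H., Hao, Z., You, Z., Guo, L., and Li, T. (2026). Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642.

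Eberhardt, F., Glymour, C., and Scheines, R. (2005). On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*.

Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8.

Ferber, A., Jain, V., Luh, K., and Samotij, W. (2021). On the counting problem in inverse Littlewood–Offord theory. *Journal of the London Mathematical Society*, 103.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2013). Experiment selection for causal discovery. *JMLR*, 14.

Kagan, A. M., Linnik, Y. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lee, I., Jin, T., and Aragam, B. (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.

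Lindström, B. (1964). On a combinatory detection problem I. *Publ. Math. Inst. Hungar. Acad. Sci.*, 9.

Lippe, P., Magliacane, S., Löwe, S., Asano, Y. M., Cohen, T., and Gavves, E. (2022a). CITRIS: Causal identifiability from temporal intervened sequences. *ICML*.

Lippe, P., Magliacane, S., Löwe, S., Asano, Y. M., Cohen, T., and Gavves, E. (2022b). Intervention design for causal representation learning. *UAI Workshop on Causal Representation Learning*.

Lippe, P., Magliacane, S., Löwe, S., Asano, Y. M., Cohen, T., and Gavves, E. (2023). BISCUIT: Causal representation learning from binary interactions. *UAI*.

Scarlett, J. and Cevher, V. (2017). Phase transitions in the pooled data problem. *NeurIPS*.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23.

Squires, C., Seigal, A., Bhate, S., and Uhler, C. (2023). Linear causal disentanglement via interventions. *ICML*.

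Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

Zyablov, V. V. and Pinsker, M. S. (1981). List concatenated decoding. *Problemy Peredachi Informatsii*, 17.

## A PROOF DETAILS

### A.1 RANDOM PERMUTATIONS THAT PRESERVE A STATISTIC

We prove Lemma 3.2. Put $n=q^K$. The map $h$ consists of independent uniform permutations of the level sets of $S$.

*Part 1.* Given $Z$, draw $Z'$ uniformly from the level set that contains $Z$. For fixed $i,j,a,a'$, count the states $z$ with $z_i=a$ and $h_j(z)=a'$. This count is a sum of independent hypergeometric variables, one per level set. Its mean is $n\Pr[Z_i=a,Z_j'=a']$, and its variance is at most $n$.

By Chebyshev's inequality, with probability at least $1-q^2K^2n^{-1/2}$, all these counts are within $n^{3/4}$ of their means. Continuity of entropy on a fixed alphabet then gives, for all $i,j$,

$$\operatorname{MI}\big(Z_i;h_j(Z)\big)\le\operatorname{MI}(Z_i;Z_j')+O(n^{-1/4}\ln n).$$

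Since $Z$ and $Z'$ are independent given $S(Z)$, data processing gives $\operatorname{MI}(Z_i;Z_j')\le\operatorname{MI}(Z_i;S(Z))$. Since the $Z_i$ are independent,

$$\sum_i\operatorname{MI}\big(Z_i;S(Z)\big)\le\operatorname{MI}\big(Z;S(Z)\big)=H(S(Z)).$$

The error terms sum to $O(Kn^{-1/4}\ln n)=o(1)$, which proves part 1.

*Part 2.* Call a level set *large* if it has at least $F=q^{\eta K/2}$ elements. The fraction of states outside large level sets is at most $\epsilon+|T|F/n=\epsilon+o(1)$.

Fix a relabeling $\pi$ and $r$ distinct states in large level sets. The event that $\pi\circ f\circ h$ fixes all of them prescribes $r$ values of $h$. A level set of size $L$ with $j$ prescribed values contributes a probability of at most

$$\frac1{L(L-1)\cdots(L-j+1)}\le(L!)^{-j/L}\le(e/L)^j.$$

The event therefore has probability at most $(e/F)^r$.

Take $r=\lceil e^3n/F\rceil$. The probability that some $r$ states in large level sets are fixed is at most

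$$\binom nr(e/F)^r\le\Big(\frac{e^2n}{rF}\Big)^r\le e^{-r}.$$

There are $K!\,(q!)^K$ relabelings, and $r\ge q^{K/2}$. With probability $1-o(1)$, the map $\pi\circ f\circ h$ therefore fixes at most a fraction $\epsilon+o(1)+r/n=\epsilon+o(1)$ of the states, for every $\pi$. ∎

### A.2 ANTI-CONCENTRATION OVER A PRIME FIELD

We prove (5). Let $J_1,\dots,J_s$ index the disjoint bases, and let $\xi$ be uniform on $\mathbb F_p^t$. Fourier inversion and Hölder's inequality give

$$\Pr\Big[\sum_ix_iu_i=0\Big]\le\mathbb E_\xi\prod_{i=1}^K\Big|\cos\frac{\pi\langle\xi,u_i\rangle}p\Big|\le\prod_{j=1}^s\bigg(\mathbb E_\xi\prod_{i\in J_j}\Big|\cos\frac{\pi\langle\xi,u_i\rangle}p\Big|^s\bigg)^{1/s}.$$

Within one basis, the values $\langle\xi,u_i\rangle$ are independent and uniform on $\mathbb F_p$. The right-hand side is thus the $t$-th power of

$$\frac1p\sum_{|a|<p/2}\cos^s\frac{\pi a}p\ \le\ \frac1p+\int_{\mathbb R}e^{-s\pi^2y^2/2}\,dy\ =\ \frac1p+\sqrt{\frac2{\pi s}}\ \le\ \rho_s.$$

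Here we used $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. ∎
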